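\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Rare transitions in noise with memory]{Entropy and reconstruction
for Markov chains with rare transitions in noise with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite Markov chain that changes state at a small rate $p$ is observed in
stationary noise independent of the chain. For memoryless channels with
distinct rows, Peres and Quas showed that the entropy rate of the chain given
the observations is $O(p)$. We determine how far this extends to noise with
memory. It holds for every additive noise of finite variance, with no mixing
assumption, whereas every normal scale mixture of infinite variance is the
marginal of a counterexample. For a channel varying over a finite family, we
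find exactly when no mixing is needed. In the remaining case we find the rate
of strong mixing required, provided the averaged channel distinguishes
adjacent states. For additive Gaussian noise of variance $\sigma^2$, the
smoothing error is always $O(p)$, while the worst filtering error has order
$p\exp\big((\pi\sigma/\Delta)\sqrt{2\log(1/p)}\big)$, where $\Delta$ is the
smallest jump of the chain.
\end{abstract}

\maketitle

Let $(X_n)_{n\in\mathbb Z}$ be a stationary Markov chain on a finite set $S$,
with $|S|\ge2$ and irreducible transition matrix $I+pA$. The matrix $A$ is
fixed, $p>0$ is small, and we write $L=\log(1/p)$. A pair $(i,j)$ with $i\ne j$
and $A_{ij}>0$ is called a \emph{jump}, and $X$ has a \emph{transition} at time
$t$ if $X_{t-1}\ne X_t$. The chain is sent through a noisy channel with output
$Y=(Y_n)_{n\in\mathbb Z}$, and we study
\[
h(X|Y)=H(X_0|X_{-\infty}^{-1},Y).
\]
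Although $h(X)$ has order $pL$, Peres and Quas \cite{PQ} proved that
$h(X|Y)=O(p)$ for a finite memoryless channel whose matrix has distinct rows.
They also showed that the order $p$ is attained whenever the two rows of some
jump overlap in support. The bound itself therefore cannot be lowered. We ask
how far the assumption that the channel is memoryless can be weakened.

Consider first a finite family $\mathcal Q$ of channel matrices with a common
finite output alphabet. Let $(W_n)$ be an unobserved stationary
$\mathcal Q$-valued process, independent of $X$. Given $X$ and $W$, the $Y_n$
are independent, and the law of $Y_n$ is row $X_n$ of $W_n$. We say that a matrix
is \emph{separating} if its rows $i$ and $j$ differ for every jump $(i,j)$. The
strong mixing coefficient $\alpha(n)$ of $W$ is the supremum of
$|\PP(E\cap F)-\PP(E)\PP(F)|$ over $E\in\sigma(W_{-\infty}^0)$ and
$F\in\sigma(W_n^\infty)$.

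\begin{thm}\label{thm:finite}
\textup{(a)} We have $h(X|Y)=O(p)$ for every stationary $W$ if and only if every
matrix in the convex hull of $\mathcal Q$ is separating. The implied constant
then depends only on $A$ and $\mathcal Q$.

\textup{(b)} Suppose that this condition fails. Let $\nu$ be a fully supported
distribution on $\mathcal Q$ whose mean is separating, and let
$1\ge a_1\ge a_2\ge\cdots$ tend to $0$. Let $\mathcal W$ be the class of
stationary $W$ with marginal $\nu$ and $\alpha(n)\le a_n$ for all $n$. Then for
small $p$, every $W\in\mathcal W$ satisfies
\[
h(X|Y)\le Cp\Big(1+\sum_{2\le n\le1/p}\frac{a_n}n\Big),
\]
while some $W\in\mathcal W$, not depending on $p$, satisfies
\[
h(X|Y)\ge cp\sum_{2\le n\le1/p}\frac{a_n}n .
\]
Here $c,C>0$ depend only on $A$, $\mathcal Q$ and $\nu$. In particular
$h(X|Y)=O(p)$ throughout $\mathcal W$ if and only if $\sum a_n/n<\infty$.
\end{thm}

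Next consider \emph{additive noise}: $S\subset\mathbb R$ and $Y_n=X_n+Z_n$, where
$Z$ is a real stationary process independent of $X$.

\begin{thm}\label{thm:add}
There are $c,C>0$, depending only on $S$ and $A$, such that for all small $p$
and every stationary $Z$,
\begin{equation}\label{eq:addup}
h(X|Y)\le Cp\big(1+\EE\min(Z_0^2,L)\big).
\end{equation}
Conversely, let $G$ be standard normal and let $V\ge0$ be any random variable
independent of $G$. There is an ergodic stationary $Z$, not depending on $p$,
with $Z_0$ distributed as $VG$ and
\begin{equation}\label{eq:addlow}
h(X|Y)\ge cp\,\EE\min(Z_0^2,L)-Cp\qquad\text{for all small }p.
\end{equation}
\end{thm}

Thus finite variance always gives $O(p)$, and no weaker moment condition does.
For example, the worst noise with Cauchy marginals gives
$\Theta(p\sqrt L)$. If $X$ and $Z$ are integer valued and $\Var Z_0<\infty$, then
\eqref{eq:addup}, applied after centring $Z$, becomes the entropy rate estimate
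\[
h(X)+h(Z)-C(1+\Var Z_0)p\le h(X+Z)\le h(X)+h(Z).
\]
Addition modulo $2$ is quite different. For $0$--$1$ valued $X$ and $Z$ with
$\PP(Z_0=1)\notin\{0,\frac12,1\}$, it falls under
Theorem~\ref{thm:finite}(b), and slowly mixing noise destroys the bound.

Our last result concerns reconstruction. Let $e_{\rm s}$ (smoothing) be the least
probability of error in guessing $X_0$ from $Y$, and $e_{\rm f}$ (filtering) the
least probability of error in guessing it from $Y_{-\infty}^0$. Let $\Delta$ be
the minimum of $|j-i|$ over jumps.

\begin{thm}\label{thm:gauss}
Fix $\sigma>0$, and let the additive noise $Z$ range over all centred stationary
Gaussian processes of variance $\sigma^2$. There are $c,C>0$, depending only on
$S$, $A$ and $\sigma$, such that for small $p$ we have $\sup_Ze_{\rm s}\le Cp$ and
\[
cp\exp\Big(\frac{\pi\sigma}{\Delta}\sqrt{2L}\Big)\le\sup_Ze_{\rm f}\le
Cp\exp\Big(\frac{\pi\sigma}{\Delta}\sqrt{2L}\Big).
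\]
Moreover, a single such $Z$ satisfies $e_{\rm f}\ge p\exp(\sqrt L/\log L)$ for all
small $p$.
\end{thm}

The study of the entropy rate in this regime goes back to Nair, Ordentlich and
Weissman \cite{NOW} and Chigansky \cite{Chigansky}. They treated the binary
symmetric channel, with errors of order $pL$, and \cite{PQ} reduced the error to
order $p$. The later bounds of Ordentlich \cite{Ordentlich} are stronger for very
noisy channels, but not as $p\to0$. All of these papers assume a memoryless
channel, and we know of no earlier estimate of order $p$ for arbitrarily
dependent noise. Khaleghi and Ryabko \cite{KR} estimate change points in
stationary ergodic data consistently, but consistency is much weaker than a
bounded entropy per change. The convex hull condition in
Theorem~\ref{thm:finite} has counterparts in the theory of arbitrarily varying
channels under random coding \cite{BBT} and list decoding \cite{Hughes}. We do
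not determine the best constants in any of the theorems, and we claim sharpness
of \eqref{eq:addup} only for the marginals stated.

For memoryless noise, Khasminskii and Zeitouni \cite{KZ} showed that the filtering
error has order $pL$, while the smoothing error is $O(p)$ \cite{SAB,PQ}. See
\cite{KN,PN} for recent work on reconstructing slowly switching chains.
Theorem~\ref{thm:gauss} shows that the smoothing bound survives arbitrary
Gaussian correlations, but that the advantage of smoothing over filtering can
then exceed every power of $L$.

We now outline the proofs. The method of \cite{PQ} is to reconstruct $X$ and pay
for the small errors in the transition times. This cannot give
Theorem~\ref{thm:add}: if $Z$ is an independent copy of $X$, then by symmetry
$e_{\rm s}\ge\frac12\PP(X_0\ne Z_0)$, which does not tend to $0$. We work instead
with the posterior probabilities of a transition at each time. Their entropy is
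split into contributions from dyadic scales, and each contribution is bounded by
the error probability of a simple test at that scale. A single test may be poor,
but the square function inequality for ergodic averages (see \cite{JOR}; we
include the short proof) bounds the sum of the errors. The examples are
analysed by reducing to one transition. For Theorem~\ref{thm:gauss} we use two
classical ideas from Fourier series: Luk\'acs's detection of jumps by the
conjugate series \cite{Lukacs}, and Landau's use of the coefficients of
$(1-z)^{-1/2}$ \cite{Landau}.

Some notation will be used throughout. Both models have the form
$Y_t=U_t(X_t)$, where $U_t=(U_t(l))_{l\in S}$ is a stationary process independent
of $X$. For additive noise, $U_t(l)=l+Z_t$. In Theorem~\ref{thm:finite}, the
$U_t(l)$ are independent given $W$, and the law of $U_t(l)$ is row $l$ of $W_t$.
Intervals are intervals of integers, and $K=\lfloor\log_2(1/p)\rfloor$. We always
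take $p$ small. Constants may change from line to line and depend only on the
data listed in the theorem being proved; in the two lemmas they depend only on
$A$. The law of $X_0$ does not depend on $p$, and for $r\le3$, any $r$ specified
times are all transitions with probability $O(p^r)$.

\begin{lem}\label{lem:up}
For each jump $(i,j)$ choose a bounded measurable real function $f=f_{ij}$ on the
output alphabet, and put
$\Gamma_m=\frac1m\sum_{t=1}^m\big(f(U_t(j))-f(U_t(i))\big)$. Then
\[
h(X|Y)\le Cp\sum_{(i,j)}\Big(1+\sum_{l\in S}\Var f(U_0(l))
+\sum_{k=0}^{K-1}\PP\big(\Gamma_{2^k}<\tfrac34\big)\Big).
\]
\end{lem}

\begin{proof}
For a jump $(i,j)$, let $\xi_t$ be the indicator of $\{X_{t-1}=i,X_t=j\}$ and let
$\rho_t=\EE(\xi_t|Y)$. The process $\rho$ is stationary and $\EE\rho_0=O(p)$.
Since $X_0$ is determined by $X_{-1}$ and the indicators $\xi_0$ of the various
jumps, and $-(1-x)\log(1-x)\le x$, we have
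\[
h(X|Y)\le\sum_{(i,j)}H(\xi_0|Y)\le\sum_{(i,j)}
\big(\EE[\rho_0\log(1/\rho_0)]+Cp\big).
\]
Fix the jump. Put $w_m(u)=\min(1,4m^2/u^2)$, with $w_m(0)=1$, and
$\mu_m(t)=\sum_s\rho_sw_m(s-t)$. With $n=2^K$,
\begin{equation}\label{eq:tele}
\rho_0\log\frac1{\rho_0}=\rho_0\log\frac{\mu_1(0)}{\rho_0}
+\sum_{k=0}^{K-1}\rho_0\log\frac{\mu_{2^{k+1}}(0)}{\mu_{2^k}(0)}
+\rho_0\log\frac1{\mu_n(0)},
\end{equation}
all terms being read as $0$ when $\rho_0=0$. The first term on the right is at
most $\mu_1(0)$, whose mean is $O(p)$. For the last, let $x=\sum_{t\in[0,n)}\rho_t$.
Then $\mu_n(t)\ge x$ for $t\in[0,n)$, so
$\sum_{t\in[0,n)}\rho_t\log(1/\mu_n(t))\le x\log(1/x)\le1$. By stationarity, the
last term has mean at most $1/n\le2p$.

To treat the middle terms, let $m=2^k$ and set
\[
\rho_{\rm near}=\sum_{t\in[0,m)}\rho_t,\qquad
\rho_{\rm far}=\sum_{s\notin[-m,2m)}\frac{m^2}{s^2}\rho_s.
\]
Let $t\in[0,m)$. Then $\rho_{\rm near}\le\mu_m(t)$ and $\mu_{2m}(t)\le4\mu_m(t)$.
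The difference $(w_{2m}-w_m)(s-t)$ vanishes unless $|s-t|>2m$. In that case
$s\notin[-m,2m)$, and the difference is at most $12m^2/(s-t)^2\le27m^2/s^2$. Hence
$\mu_{2m}(t)-\mu_m(t)\le27\rho_{\rm far}$, and so
\[
\sum_{t\in[0,m)}\rho_t\log\frac{\mu_{2m}(t)}{\mu_m(t)}
\le27\min(\rho_{\rm near},\rho_{\rm far}).
\]
For any event $E$ determined by $Y$, the minimum is at most
$\rho_{\rm near}\mathbf1_{E^c}+\rho_{\rm far}\mathbf1_E$. Taking expectations gives
\begin{equation}\label{eq:test}
m\,\EE\Big[\rho_0\log\frac{\mu_{2m}(0)}{\mu_m(0)}\Big]\le
27\sum_{t\in[0,m)}\EE[\xi_t\mathbf1_{E^c}]
+27\sum_{s\notin[-m,2m)}\frac{m^2}{s^2}\EE[\xi_s\mathbf1_E].
\end{equation}

For a sequence $v$, let $D_m(v)$ be its average over $[m,2m)$ minus its average
over $[-m,0)$. Take $E=\{D_m(f(Y))>\frac12\}$, and write
$q_m=\sum_l\EE\,D_m(f(U(l)))^2$.

Suppose $\xi_t=1$ with $t\in[0,m)$, and there is no other transition in
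$(-m,2m)$. Then $D_m(f(Y))$ is $D_m(f(U(i)))$ plus a shifted copy of $\Gamma_m$.
Since $U$ is independent of $X$, Chebyshev's inequality yields
\[
\EE[\xi_t\mathbf1_{E^c}]\le Cp\big(pm+q_m+\PP(\Gamma_m<\tfrac34)\big),
\]
where the term $pm$ accounts for a second transition. Similarly, if there is no
transition in $(-m,2m)$, then $D_m(f(Y))=D_m(f(U(l)))$ with $l=X_0$. Thus
\[
\EE[\xi_s\mathbf1_E]\le Cp(pm+q_m)\qquad\text{for }s\notin[-m,2m).
\]
The weights $m^2/s^2$ in \eqref{eq:test} sum to at most $2m$. The $k$th middle term
of \eqref{eq:tele} therefore has mean at most
$Cp\big(pm+q_m+\PP(\Gamma_m<\frac34)\big)$.

It remains to sum over $k$. We have $\sum_{k<K}p2^k\le1$. At frequency
$\theta\in[-\pi,\pi]$, the Fourier multiplier of $D_m$ has modulus at most
$\min(2m|\theta|,2\pi/(m|\theta|))$. The squares of these bounds, summed over
$m=2^k$, are bounded uniformly in $\theta$. The spectral theorem now gives
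$\sum_kq_{2^k}\le C\sum_l\Var f(U_0(l))$, which proves the lemma.
\end{proof}

\begin{lem}\label{lem:low}
Fix a jump $(i,j)$, let $n=2^K$, and let $\tau$ be uniform on $[1,n]$ and
independent of $U$. Put $\tilde Y_t=U_t(i)$ for $1\le t<\tau$ and
$\tilde Y_t=U_t(j)$ for $\tau\le t\le n$, and let
$U^{\rm out}=(U_t)_{t\notin[1,n]}$. Then
$h(X|Y)\ge cp\,H(\tau|\tilde Y,U^{\rm out})$.
\end{lem}

\begin{proof}
By the chain rule, $n\,h(X|Y)=H(X_1^n|X_{-\infty}^0,Y)$. Let $E$ be the event that
$X_0=i$, $X_n=j$ and there is exactly one transition in $[1,n]$, say at
$\tau_0$. Since $pn\le1$, each event $E\cap\{\tau_0=t\}$ has probability between
$cp$ and $Cp$.

Condition further on $\mathbf1_E$, on $U^{\rm out}$ and on the values of $X$
outside $[1,n]$. Given $E$, these values of $X$ are independent of $(\tau_0,U)$.
Hence $n\,h(X|Y)$ is at least $\PP(E)\ge cpn$ times the conditional entropy in
the lemma, computed with the law of $\tau_0$ in place of the uniform law. The law
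of $\tau_0$ dominates a constant multiple of the uniform law. The lemma follows,
because conditional entropy is non-negative and concave in the prior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Suppose that every matrix in the convex hull is separating, and fix a jump
$(i,j)$. The convex hull of the row differences $Q_{j\cdot}-Q_{i\cdot}$,
$Q\in\mathcal Q$, is compact and avoids $0$. So there is an $f$ with
$\sum_y(Q_{jy}-Q_{iy})f(y)\ge1$ for all $Q\in\mathcal Q$. Given $W$, the terms of
$\Gamma_m$ are independent and bounded, with means at least $1$. Thus
$\PP(\Gamma_m<\frac34)\le C/m$, and Lemma~\ref{lem:up} gives $h(X|Y)\le Cp$.

If the condition fails, there is a distribution $\lambda$ on $\mathcal Q$ whose
mean has equal rows $i$ and $j$ for some jump $(i,j)$. When $W$ is i.i.d.\ with
law $\lambda$, the variable $\tau$ of Lemma~\ref{lem:low} is independent of
$(\tilde Y,U^{\rm out})$, so $h(X|Y)\ge cpL$. This proves (a).

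For the upper bound in (b), the mean of $\nu$ is separating, so for each jump we
can choose $f$ with $\EE\Gamma_m=1$. Two terms of $\Gamma_m$ at distance $r\ge1$
have the same covariance as their conditional means given $W$. These are bounded
functions of single coordinates of $W$, so the covariance is at most
$C\alpha(r)$ in modulus. Hence
$\PP(\Gamma_m<\frac34)\le\frac Cm(1+\sum_{r<m}a_r)$. Summing over $m=2^k$, $k<K$,
and applying Lemma~\ref{lem:up} gives the bound.

We now construct the example, with $\lambda$ and $(i,j)$ as above. Let
$\theta=\frac12\min_Q\nu(Q)$ and $b_k=\theta(a_{2^k}-a_{2^{k+1}})$ for $k\ge1$.
Declare each interval of length $2^k$ to be a \emph{burst} with probability
$2^{-k}b_k$, independently over all intervals and all $k\ge1$. A given time is
covered by a burst with probability $\theta'\le\sum_kb_k\le\theta$. Therefore
$\lambda'=(\nu-\theta'\lambda)/(1-\theta')$ is a probability vector. Given the
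bursts, let the $W_t$ be independent, with law $\lambda$ at covered times and
$\lambda'$ elsewhere. Then $W$ is stationary with marginal $\nu$.

Deleting all bursts that meet $(-\infty,0]$ produces a version of $W_r^\infty$
that is independent of $W_{-\infty}^0$. It can be coupled to agree with
$W_r^\infty$ unless some burst contains both $0$ and $r$. So
$\alpha(r)\le\sum_{2^k>r}b_k\le a_r$, and $W\in\mathcal W$.

In the setting of Lemma~\ref{lem:low}, let $J$ be the maximal interval of
covered times in $[1,n]$ containing $\tau$, or $\{\tau\}$ if $\tau$ is not covered.
Given the bursts, the $U_t$ are independent, and $U_t(i)$ and $U_t(j)$ have the
same law at covered times. Thus, given the bursts, $J$, $\tilde Y$ and
$U^{\rm out}$, the time $\tau$ is uniform on $J$. It follows that
$H(\tau|\tilde Y,U^{\rm out})\ge\EE\log|J|$.

Let $1\le k\le K-2$. If $n/4<\tau\le3n/4$ and $\tau$ lies in a burst of length at
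least $2^k$, then $|J|\ge2^k$. This happens with probability at least
$\frac12(1-e^{-\theta a_{2^k}})\ge ca_{2^k}$. Since $(a_r)$ is non-increasing,
\[
\EE\log|J|\ge c\sum_{k=1}^{K-2}a_{2^k}\ge\frac c2\sum_{k=1}^Ka_{2^k}
\ge\frac c2\sum_{2\le r\le1/p}\frac{a_r}r .
\]
Lemma~\ref{lem:low} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:add}]
Write $\Psi=\EE\min(Z_0^2,L)$ and $b=\sqrt L+\max_{l\in S}|l|$. For a jump $(i,j)$,
let $f(y)$ be the point of $[-b,b]$ nearest to $y$, divided by $j-i$. Then
\[
\Var f(l+Z_0)\le\EE\big(f(l+Z_0)-f(l)\big)^2\le C\,\EE\min(Z_0^2,4b^2)\le C\Psi .
\]
Each term of $\Gamma_m$ lies in $[0,1]$, and equals $1$ when $|Z_t|\le\sqrt L$. By
Markov's inequality,
\[
\PP(\Gamma_m<\tfrac34)\le4\PP(|Z_0|>\sqrt L)\le4\Psi/L.
\]
As $K\le2L$, Lemma~\ref{lem:up} gives \eqref{eq:addup}.

For the example, fix a jump $(i,j)$, let $\delta=j-i$, and put
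$d(v)=\max(0,\lfloor v^2/\delta^2\rfloor-1)$. A \emph{block of type $v$} is an
interval of length $2^{d(v)}$. Its dyadic subintervals $I$, including itself and
its singletons, carry independent centred normal variables $g_I$ of variance
$v^2/(d(v)+1)$. This variance is at least $\delta^2$ when $d(v)\ge1$. On the block
set $Z_t=\sum_{I\ni t}g_I$, which is normal with variance $v^2$.

Concatenate independent blocks whose types have law proportional to
$2^{-d(v)}\PP(V\in dv)$. The block length has finite mean, so this renewal
construction has a stationary version, which is ergodic. In that version the type
of the block containing a given time is distributed as $V$. Hence $Z_0$ is
distributed as $VG$.

To apply Lemma~\ref{lem:low}, let $v$ be the type of the block containing $\tau$
and let $k=\min(d(v),K-2)$. Let $J$ be the dyadic subinterval of that block which
has length $2^k$ and contains $\tau$. Condition on the blocks and their types, on
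$J$, and on all $g_I$ with $I\not\subset J$. Suppose that $J\subset[1,n]$ and
$k\ge1$. Then $\tau$ is uniform on $J$, and all that $(\tilde Y,U^{\rm out})$ adds is
the vector
\[
\Big(\delta\mathbf1_{t\ge\tau}+\sum_{t\in I\subset J}g_I\Big)_{t\in J}.
\]
The set $\{t\in J\colon t\ge\tau\}$ is a disjoint union of at most $k$ dyadic
intervals. So this vector is obtained from the pure noise by shifting at most $k$
of the $g_I$ by $\delta$. Its Kullback--Leibler divergence from the pure noise is
therefore at most $k/2$, for every value of $\tau$. Its mutual information with
$\tau$ is then also at most $k/2$, which leaves entropy at least
$k(\log2-\frac12)$.

We have $J\subset[1,n]$ whenever $n/4<\tau\le3n/4$, and $v$ is independent of
$\tau$. Consequently
\[
H(\tau|\tilde Y,U^{\rm out})\ge c\,\EE\min(d(V),K-2)\ge c\,\EE\min(V^2,L)-C.
\]
Finally $\EE\min(V^2G^2,L)\le\EE\min(V^2,L)$ by Jensen's inequality, and
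\eqref{eq:addlow} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We begin with the examples. Let $\beta_k=4^{-k}\binom{2k}k$ be the Taylor
coefficients of $(1-z)^{-1/2}$. They satisfy $\sum_{k=0}^r\beta_k\beta_{r-k}=1$ for
all $r\ge0$, and $\beta_k^2\le1/(\pi k)$ for $k\ge1$. Put
$\Lambda=\sum_{k=0}^{n-1}\beta_k^2\le2+(\log n)/\pi$. With $\omega_t$ i.i.d.\
standard normal, define
\[
Z^{n,\sigma}_t=\sigma\Lambda^{-1/2}\sum_{k=0}^{n-1}\beta_k\,\omega_{t-k},
\]
which has variance $\sigma^2$. Let $z(u)$ be the point exceeded by a standard normal
variable with probability $u$. We claim that for this noise and $pn<\frac12$,
\begin{equation}\label{eq:NP}
\Delta\Lambda/\sigma\le z(pn)\quad\Longrightarrow\quad e_{\rm f}\ge cpn,
\end{equation}
with $c$ depending only on $A$.

Take a jump with $|j-i|=\Delta$, reveal $X_{-\infty}^{-n}$, and suppose that
$X_{-n}=i$. Let $E_0$ be the event that there is no transition in $(-n,0]$. For
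$1\le m\le n$, let $E_m$ be the event that the only one is to $j$, at time $1-m$.
The conditional probabilities of $E_0$ and $E_m$ are at least $c$ and $cp$
respectively. By the convolution identity, passing from $E_0$ to $E_m$ has the same
effect on $Y_{-\infty}^0$ as adding
\[
(j-i)\Lambda^{1/2}\sigma^{-1}(\beta_0,\dots,\beta_{m-1})
\]
to $(\omega_{1-m},\dots,\omega_0)$. This vector has length at most
$\Delta\Lambda/\sigma$.

If, on $E_0$, an estimator answers something other than $i$ with probability at
least $pn$, then its error is at least $cpn$. If not, the Neyman--Pearson lemma
shows that it answers $i$ with probability at least $\frac12$ on each $E_m$. Its
error is then again at least $cpn$. This proves \eqref{eq:NP}.

When $\log n=O(\sqrt L)$ we have $z(pn)=\sqrt{2L}-O(1)$. So \eqref{eq:NP} applies
with $n=\lfloor\exp((\pi\sigma/\Delta)\sqrt{2L}-C)\rfloor$, which gives the lower
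bound on $\sup_Ze_{\rm f}$.

For a single process, add independent copies of $Z^{n_k,\sigma_k}$, $k\ge1$, where
$n_k=\lceil\exp(2^{k/2}k^{-7/8})\rceil$, $\sigma_k$ is proportional to $k^{-3/4}$,
and $\sum\sigma_k^2=\sigma^2$. If $2^k\le L<2^{k+1}$, reveal every summand except the
$k$th. For that summand $\Delta\Lambda/\sigma_k=o(\sqrt L)$, so \eqref{eq:NP} gives
$e_{\rm f}\ge cpn_k\ge p\exp(\sqrt L/\log L)$ for large $k$.

We turn to the upper bounds, for which the estimators will not depend on the
covariance of $Z$. For a sequence $y$, define
\[
T_ny(t)=\sum_{k=0}^{n-1}\Big(\frac1{k+1/2}-\frac1n\Big)(y_{t+k}-y_{t-1-k}).
\]
At frequency $\theta$, the multiplier of $T_n$ has modulus
\[
\pi\,\Big|\frac4\pi\sum_{r\text{ odd},\ 0<r<2n}\Big(1-\frac r{2n}\Big)
\frac{\sin(r\theta/2)}r\Big|\le\pi,
\]
because the expression inside the modulus is a Fej\'er mean of the function
$\sgn\sin$. Hence, whatever the covariance,
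\begin{equation}\label{eq:tail}
\PP(|T_nZ(t)|>x)\le2\exp\big(-x^2/(2\pi^2\sigma^2)\big).
\end{equation}
If a sequence $x$ has increments $\delta_\tau=x_\tau-x_{\tau-1}$, then
$T_nx(t)=\sum_\tau\delta_\tau s_n(|t-\tau|)$, where
$s_n(u)=\sum_{u\le k<n}(\frac1{k+1/2}-\frac1n)$. This function is non-negative and
non-increasing, vanishes for $u\ge n$, and satisfies
\begin{equation}\label{eq:resp}
s_n(u)=\log_+\frac n{u+1}+O(1)
\end{equation}
uniformly in $n$ and $u$.

The first step is to recover the state to within a short time interval. Set
$R=\lceil e^{B\sqrt L}\rceil$, with $B$ a large constant chosen below, and set
$N=R^5$ and $M=\lceil p^{-3/2}\rceil$. Note that $N=p^{-o(1)}$. We construct a
function $F_t$ of $Y_{-\infty}^t$ such that
\begin{equation}\label{eq:level}
\PP\big(F_t\notin\{X_s\colon t-N<s\le t\}\big)=O(p).
\end{equation}
By stationarity we may take $t=0$. Call $x\in S^{[-M,0]}$ \emph{admissible} if
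\begin{enumerate}
\item[(i)] any $N$ consecutive times contain at most two transitions of $x$;
\item[(ii)] $x$ equals $\max S$ on some interval of length $N$;
\item[(iii)] $|T_n(Y-x)(t)|\le4\pi\sigma\sqrt L$ whenever $n\le N$ and
$[t-n,t+n)\subset[-M,0]$.
\end{enumerate}
The true sequence $X_{-M}^0$ violates (i) with probability $O(MN^2p^3)$. It violates
(iii) with probability $O(MNp^8)$, by \eqref{eq:tail}. It violates (ii) with
probability $O(e^{-cpM})$, since $(I+pA)^{\lfloor1/p\rfloor}$ tends to the positive
matrix $e^A$ and $pN\to0$. So it is admissible with probability $1-O(p)$.

Let $x$ and $x'$ be admissible and put $d=x-x'$. Divide the transitions of $d$ into
\emph{clusters} by cutting at every gap of length at least $R^4$. By (i), a cluster
has at most four members, so its diameter is less than $3R^4$. It has at most three
gaps, so for some $l\in\{0,1,2,3\}$ none of them has length in $[R^l,R^{l+1})$. The
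cluster then splits into groups of diameter less than $3R^l$, each at distance at
least $R^{l+1}$ from all other transitions.

Suppose the cluster is at distance more than $R^4$ from the ends of $[-M,0]$. If $t$
belongs to a group whose increments sum to $\delta$, then \eqref{eq:resp} gives
\[
T_{R^{l+1}}d(t)-T_{R^l}d(t)=\delta\log R+O(1).
\]
By (iii), the left side is at most $16\pi\sigma\sqrt L$ in modulus. Since $\delta$
lies in a fixed finite set, a large choice of $B$ forces $\delta=0$. So $d$ has the
same value on the two sides of every such cluster.

It follows that there is a constant $d_*$ such that $d=d_*$ at all but $O(R^4)=o(N)$
points of each interval of length $N$ in $[-M,0]$. Condition (ii) for $x$ gives
$d_*\ge0$, and for $x'$ gives $d_*\le0$. Thus $d_*=0$.

Let $F_0$ be a most frequent value, on $(-N,0]$, of the lexicographically first
admissible sequence, and arbitrary if there is none. By (i) this value occurs at
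least $N/3$ times. If the true sequence is admissible, it therefore takes this value
somewhere in $(-N,0]$. This proves \eqref{eq:level}.

From now on we discard an event of probability $O(p)$. We may thus assume that there
is at most one transition in $[-5N,5N]$, and that $F_t\in\{X_s\colon t-N<s\le t\}$
for $t=-4N,-N,0,N-1$.

Consider smoothing. If $F_0=F_{N-1}$, their common value is $X_0$. Otherwise there is
a transition from $i=F_0$ to $j=F_{N-1}$ at some $\tau\in(-N,N)$. Let $\hat\tau$
maximize $\sgn(j-i)T_{2N}Y(t)$ over $|t|<N$, and guess $j$ if $\hat\tau\le0$ and $i$
otherwise. By \eqref{eq:resp}, an error requires some $t\in(-N,N)$ with
$u=|t-\tau|\ge|\tau|$ and
\[
|T_{2N}Z(t)-T_{2N}Z(\tau)|\ge\Delta\log(1+u)-C.
\]
Each $\tau$ has probability $O(p)$, and $Z$ is independent of $X$. So
\eqref{eq:tail} gives
\[
e_{\rm s}\le Cp+Cp\sum_{\tau\in\mathbb Z}\sum_{u\ge|\tau|}e^{-c\log^2(1+u)}=O(p).
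\]

Finally consider filtering. If $F_{-4N}\ne F_{-N}$, the transition has occurred by
time $-N$, and $X_0=F_{-N}$. Otherwise, call the common value $i$. On $(-4N,0]$ we
then have $X=i+\delta\mathbf1_{[1-m,0]}$, where $m\le2N$ and either $\delta=0$ or
$|\delta|\ge\Delta$. For $1\le r\le2N$ we can compute from $Y_{-\infty}^0$ the
statistic
\[
V_r=T_rY(1-r)=\delta s_r(|m-r|)+\zeta_r,\qquad\text{where }\zeta_r=T_rZ(1-r).
\]
Since $\log N=O(\sqrt L)$, we have
\[
b:=\pi\sigma\sqrt{2\log(2N/p)}=\pi\sigma\sqrt{2L}+O(1).
\]
By \eqref{eq:tail} we may also assume that all $|\zeta_r|\le b$, at a further cost of
$2p$. By \eqref{eq:resp} there is a constant $C_1$ with $|\delta|s_r(|m-r|)\le C_1$
whenever $r\notin[m/2,2m]$.

The estimator is as follows. If $\max_r|V_r|\le b+C_1$, guess $i$. Otherwise let
$\hat r$ maximize $|V_r|$, and guess the state nearest to
$i+V_{\hat r}/\log(1+\hat r)$. The guess is correct when $\delta=0$.

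Suppose $\delta\ne0$. Let $\gamma\le\Delta$ be the least distance between points of
$S$, and let $m_0=\exp((b+C_2)/\Delta)$, with $C_2$ a large constant. We show that the
guess is correct if $m>m_0$ and
\begin{equation}\label{eq:good}
|\zeta_m|\le\Delta\log(m/m_0),\qquad
|\zeta_r|\le\tfrac\gamma5\log m\quad\text{for all }r\le\min(2m,2N).
\end{equation}
The first condition gives $|V_m|>b+C_1$, so $\hat r\in[m/2,2m]$. The second then gives
\begin{gather*}
-\tfrac\gamma5\log m\le\sgn(\delta)V_{\hat r}
\le\big(|\delta|+\tfrac\gamma5\big)\log m+O(1),\\
|V_{\hat r}|\ge|V_m|\ge\big(|\delta|-\tfrac\gamma5\big)\log m-O(1).
\end{gather*}
Since $m_0\to\infty$ as $p\to0$, the ratio $V_{\hat r}/\log(1+\hat r)$ is within
$\gamma/5+o(1)$ of $\delta$, and the guess is correct.

A transition at time $1-m$ has probability $O(p)$, and \eqref{eq:good} involves only
$Z$. Using \eqref{eq:tail} once more,
\[
e_{\rm f}\le Cp\Big(m_0+\sum_{m>m_0}\big(e^{-c\log^2(m/m_0)}+me^{-c\log^2m}\big)\Big)
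=O(pm_0).
\]
As $m_0\le C\exp((\pi\sigma/\Delta)\sqrt{2L})$, the theorem is proved.
\end{proof}

\end{document}
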